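# On the Separation of Information and Energy in Gaussian Multiple Access Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmitters that must power a receiver while sending it data benefit from coordination, and feedback lets them coordinate their data-bearing signals. This paper studies the limits of this gain on the $K$-user white Gaussian multiple access channel with noiseless output feedback, expected power constraints and common randomness, where the harvested energy is that of the decoder's own signal. For every $K$ and all powers and rates, it is optimal to add a message-independent signal to a feedback code designed without regard to energy. This expresses the capacity-energy region exactly in terms of the ordinary feedback capacity region, and the proof does not require knowing the latter. Moreover, any energy deliverable with feedback is deliverable without feedback at half of each rate. The constant one half cannot be increased.

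## I. Introduction

A radio signal can power the device that decodes it, but the best signals for the two tasks generally differ [2]. With several transmitters the conflict is sharper. Energy is greatest when all of them send the same waveform, whereas independent messages require different waveforms.

Fouladgar and Simeone [1] characterized this trade-off for the two-user multiple access channel (MAC) without feedback. In their Gaussian example, the encoders alternate between information codebooks and constant signals that add coherently. The Gaussian region without feedback was later evaluated in [3] for two users and in [4] for $K$ users.

Feedback allows the data-bearing signals themselves to be correlated. One may therefore expect codes designed jointly for information and energy to outperform separate designs. The closest previous work is [3], which states a two-user feedback region based on Ozarow's scheme [5] and a cut-set converse. That converse is not tight (see Sec. II-B). For $K\ge3$ there is a further obstacle: even without an energy constraint, no general formula for the feedback capacity region is available, although the sum capacity is known for equal powers [6], [7].

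This paper treats any number of users, with the energy measured at the decoder as in [1]. The results are the following.

- **Separation of information and energy:** In Sec. II, we show that joint design gains nothing at any point of the region. The converse converts an arbitrary, possibly nonlinear, feedback code into one whose output has the least power compatible with its sum-rate. The transmit power saved is enough to restore the received energy with a known signal.
- **Largest gain from feedback:** In Sec. III, we show that feedback can at most double the rate region at a given received energy. Two users at high power approach this factor. Without an energy constraint, Thomas [8] proved a factor-two bound on the sum capacity, which Kramer [9] lowered to about $1.54$ for equal powers.

The proofs borrow several ideas. Rotating two independent copies to establish Gaussian optimality is the method of Geng and Nair [10], applied in [7] to a single-letter bound. Here it is applied to the code itself, with a time shift between the copies, and its recursive use resembles polarization [11]. Subtracting the predictable part of an input is familiar from linear feedback schemes [12]. Gaussianity is deduced from the characteristic-function form of Stein's equation [13].

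## II. Multiple Access Channel with Feedback and Received Energy Constraint

The channel is
$$Y_i=\sum_{k=1}^K X_{ki}+Z_i,$$
with independent noise samples $Z_i\sim\mathcal N(0,1)$. Logarithms are natural. We write $\mathbf X_i=(X_{1i},\dots,X_{Ki})^T$, $\mathbf 1$ for the all-ones vector, and $\preceq$ for the positive semidefinite order. For $A\subseteq[1:K]$, let $R(A)=\sum_{k\in A}R_k$, and let $R_{\rm sum}=R([1:K])$.

A code of length $n$ consists of:

- independent messages $M_1,\dots,M_K$, uniform on finite sets $\mathcal M_k$;
- common randomness $\Omega$, independent of the messages and noise and known to all terminals;
- encoders $X_{ki}=f_{ki}(M_k,\Omega,Y^{i-1})$ with finite second moments;
- a decoder that estimates $M=(M_1,\dots,M_K)$ from $(\Omega,Y^n)$.

A nonnegative tuple $(\mathbf R,B)$ is *achievable* with powers $\mathbf P$ if there are codes with $|\mathcal M_k|=\lceil e^{nR_k}\rceil$ and vanishing average error probability such that, for all $k$ and all $\epsilon>0$,
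$$\frac1n\sum_{i=1}^n \mathrm E[X_{ki}^2]\le P_k,\qquad \Pr\Big[\frac1n\sum_{i=1}^nY_i^2<B-\epsilon\Big]\to0. \tag{1}$$
The *capacity-energy region* $\mathcal C_e(\mathbf P)$ is the closure of the set of achievable tuples. These are the conventions of [3]. Dropping the energy condition gives the ordinary feedback capacity region $\mathcal C(\mathbf P)$.

### A. Capacity-Energy Region

**Theorem 1.** *For every $K$ and $\mathbf P$, a nonnegative tuple $(\mathbf R,B)$ belongs to $\mathcal C_e(\mathbf P)$ if and only if there are powers $0\le v_k\le P_k$ such that*
$$\mathbf R\in\mathcal C(\mathbf v)\qquad\text{and}\qquad B\le e^{2R_{\rm sum}}+\Big(\sum_{k=1}^K\sqrt{P_k-v_k}\Big)^2. \tag{2}$$

The term $e^{2R_{\rm sum}}$ is the *least* energy that a reliable code of this sum-rate can deliver. Thus all energy beyond this minimum may as well come from a signal that carries no information.

For the converse, associate with any code the quantities
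$$\bar r_k=\frac1n\log|\mathcal M_k|,\qquad r_k=\frac1nI(M_k;Y^n|\Omega),$$
and the *moment matrix* $\frac1n\sum_i\mathrm E[\mathbf X_i\mathbf X_i^T]$. Call $(\mathbf R,\Gamma)$ *feasible* if, along some sequence of codes of arbitrary lengths, both $\bar r_k$ and $r_k$ tend to $R_k$ for every $k$, and the moment matrix tends to $\Gamma$. The set of feasible pairs is closed.

The first lemma collects routine facts and is proved in Appendix A.

**Lemma 1.** *(a) If $(\mathbf R,B)\in\mathcal C_e(\mathbf P)$, then some feasible $(\mathbf R,\Gamma)$ satisfies $\Gamma_{kk}\le P_k$ for all $k$ and $B\le1+\mathbf 1^T\Gamma\mathbf 1$.*

*Furthermore, for every feasible $(\mathbf R,\Gamma)$ and every $A\subseteq[1:K]$:*

*(b) $e^{2R(A)}\le1+\mathbf w^T\Gamma\mathbf w$ whenever $w_k=1$ for all $k\in A$.*

*(c) Let $\mathbf R_A$ be $\mathbf R$ with the entries outside $A$ set to zero. Then $(\mathbf R_A,\Gamma_A)$ is feasible for some $\Gamma_A\preceq\Gamma$ that vanishes outside $A\times A$.*

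*(d) $\mathbf R\in\mathcal C(\Gamma_{11},\dots,\Gamma_{KK})$.*

The second lemma is the main step and is proved in Appendix B.

**Lemma 2.** *If $(\mathbf R,\Gamma)$ is feasible, then $(\mathbf R,\Gamma')$ is feasible for some $\Gamma'\preceq\Gamma$ with*
$$1+\mathbf 1^T\Gamma'\mathbf 1=e^{2R_{\rm sum}}. \tag{3}$$

*Proof of Theorem 1.* For achievability, it suffices by closure to consider a sequence of reliable codes with rates $\mathbf R$ and powers $\mathbf v$. Fix $0<b<e^{2R_{\rm sum}}$ and a small $\eta>0$.

Given $(M,\Omega)$, the density of $Y^n$ equals the Gaussian density of the corresponding noise vector. It is therefore at most $(2\pi)^{-n/2}e^{-n(1-\eta)/2}$ when $\|Z^n\|^2\ge n(1-\eta)$. The decoding sets are disjoint, and the ball of radius $\sqrt{nb}$ has volume at most $(2\pi eb)^{n/2}$. Hence
$$\Pr\big[\text{correct decoding},\ \|Y^n\|^2\le nb,\ \|Z^n\|^2\ge n(1-\eta)\big]\le\big(be^{\eta-2R_{\rm sum}}\big)^{n/2}\to0.$$
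Decoding errors and the event $\|Z^n\|^2<n(1-\eta)$ also have vanishing probability, so these codes deliver energy $e^{2R_{\rm sum}}$.

Now let $T_i$ be fresh independent uniform signs, included in the common randomness. Encoder $k$ adds $\sqrt{P_k-v_k}\,T_i$ to its input, which respects (1). All terminals subtract $aT_i$ from the output, where $a=\sum_k\sqrt{P_k-v_k}$, and run the original code. In terms of the original outputs, the received energy increases by $a^2+\frac{2a}{n}\sum_iT_iY_i$. The last term has mean zero and variance $O(1/n)$, which proves achievability.

For the converse, take $\Gamma$ from Lemma 1(a). A positive semidefinite matrix $G$ satisfies $G_{kl}\le\sqrt{G_{kk}G_{ll}}$. Applying this to $G=\Gamma-F$ gives, for every $0\preceq F\preceq\Gamma$,
$$B\le1+\mathbf 1^TF\mathbf 1+\Big(\sum_k\sqrt{P_k-F_{kk}}\Big)^2. \tag{4}$$
Choose $F=\Gamma'$ from Lemma 2 and set $v_k=\Gamma'_{kk}$. Then (3), (4) and Lemma 1(d) give (2). ∎

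### B. Example

Let $K\ge2$ and $P_k=P$ for all $k$. By [6], [7], the feedback sum capacity with a common power $v>0$ is $\frac12\log(1+Kv\phi)$, where $\phi$ is the unique solution in $[1,K]$ of
$$(1+Kv\phi)^{K-1}=\big(1+v\phi(K-\phi)\big)^K.$$
Put $N=e^{2R}=1+Kv\phi$. The equation becomes $N^{1-1/K}=N-(N-1)\phi/K$. The least common power that supports sum-rate $R>0$ is therefore
$$v(R)=\frac{(N-1)^2}{K^2\,(N-N^{1-1/K})}. \tag{5}$$

Unequal $v_k$ do not help in (2). Time sharing over permutations of the users replaces them by their average without changing the sum-rate, and by concavity this does not decrease $\sum_k\sqrt{P-v_k}$. So, whenever $v(R)\le P$, the largest energy at sum-rate $R$ is $N+K^2(P-v(R))$, that is,
$$B_{\max}(R)=1+K^2P-\frac{2\sinh(R)\,\sinh(R-R/K)}{\sinh(R/K)}. \tag{6}$$

For $K=2$ this reads $B_{\max}(R)=1+4P-2\sinh R$, which disagrees with [3, Theorem 1]. With all signal-to-noise ratios equal to $P$, that statement admits, for every $\rho\in[0,1]$, all triples with
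$$R_k\le\tfrac12\log\big(1+P(1-\rho^2)\big),\qquad \max\{e^{2R_{\rm sum}},B\}\le1+2P(1+\rho).$$
Taking $P=10$ and $\rho=0.9$ gives $B=39$ and $R_{\rm sum}=\log2.9\approx1.065$. At this energy, (6) allows only $\operatorname{arcsinh}1\approx0.881$. The region stated in [3] is thus too large. It includes correlations above that of Ozarow's scheme, which here is about $0.71$.

## III. Comparison with the Channel without Feedback

Let $\mathcal C_e^0(\mathbf P)$ be the capacity-energy region when the encoders cannot use past outputs. Without feedback or an energy constraint, the capacity region with powers $\mathbf v$ is given by [14, Ch. 4]
$$R(A)\le\frac12\log\Big(1+\sum_{k\in A}v_k\Big)\quad\text{for all }A. \tag{7}$$
The achievability proof of Theorem 1 uses feedback only if the underlying code does. Hence (7) and the energy inequality in (2) together imply $(\mathbf R,B)\in\mathcal C_e^0(\mathbf P)$.

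### A. Largest Rate Gain

**Theorem 2.** *For every $K$ and $\mathbf P$,*
$$(\mathbf R,B)\in\mathcal C_e(\mathbf P)\quad\Longrightarrow\quad(\mathbf R/2,B)\in\mathcal C_e^0(\mathbf P).$$
*For each $K\ge2$, no constant larger than $1/2$ works for all $\mathbf P$.*

The powers and the delivered energy are the same on both sides. The implication also covers noisy, delayed or quantized output feedback, which encoders with perfect feedback can simulate.

For $\Gamma\succeq0$ and $\tau>0$, define
$$\Phi_\tau(\Gamma)=\Gamma-\frac{\Gamma\mathbf 1\mathbf 1^T\Gamma}{\mathbf 1^T\Gamma\mathbf 1+\tau}.$$
The identity
$$\mathbf w^T\Phi_\tau(\Gamma)\mathbf w=\min_{\lambda\in\mathbb R}\big\{(\mathbf w-\lambda\mathbf 1)^T\Gamma(\mathbf w-\lambda\mathbf 1)+\tau\lambda^2\big\} \tag{8}$$
shows that $0\preceq\Phi_\tau(\Gamma)\preceq\Gamma$, and that $\Phi_\tau(\Gamma)$ is nondecreasing in both $\Gamma$ and $\tau$. The next lemma is proved in Appendix C.

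**Lemma 3.** *Let $(\mathbf R,\Gamma)$ be feasible, with $x=e^{R_{\rm sum}}>1$ and $1+\mathbf 1^T\Gamma\mathbf 1=x^2$. For $\tau=x-1/x$,*
$$\mathbf 1^T\Phi_\tau(\Gamma)\mathbf 1=x-1\le\operatorname{tr}\Phi_\tau(\Gamma).$$

*Proof of Theorem 2.* If $\mathbf R=0$, take $\mathbf v=0$ in (2) and (7). Otherwise, take $\Gamma$ from Lemma 1(a) and $\Gamma'$ from Lemma 2, and set
$$x=e^{R_{\rm sum}},\qquad\tau=x-1/x,\qquad F=\Phi_\tau(\Gamma'),\qquad v_k=F_{kk}.$$
By (4) and Lemma 3,
$$B\le x+\Big(\sum_k\sqrt{P_k-v_k}\Big)^2.$$
This is the energy inequality in (2) for the rates $\mathbf R/2$. It remains to verify (7) for these rates.

Fix $A$ with $R(A)>0$, and put $x_A=e^{R(A)}$ and $\tau_A=x_A-1/x_A\le\tau$. Apply Lemma 1(c) to $(\mathbf R,\Gamma')$, and then apply Lemma 2. This gives a feasible pair $(\mathbf R_A,\Gamma'_A)$ with
$$\Gamma'_A\preceq\Gamma',\qquad 1+\mathbf 1^T\Gamma'_A\mathbf 1=x_A^2.$$
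The matrix $\Gamma'_A$ vanishes outside $A\times A$, since it is positive semidefinite and dominated by a matrix that does. The same holds for $\Phi_{\tau_A}(\Gamma'_A)$. Monotonicity gives $F\succeq\Phi_{\tau_A}(\Gamma'_A)$, so Lemma 3 yields
$$\sum_{k\in A}v_k\ge\operatorname{tr}\Phi_{\tau_A}(\Gamma'_A)\ge e^{R(A)}-1.$$
This is (7) for $\mathbf R/2$. Sharpness follows from the example below. ∎

### B. Example

Let two users have power $P$ and any others have power zero. Without feedback, $X_{1i}$ and $X_{2i}$ are independent given $\Omega$. Therefore
$$\mathrm E\operatorname{Var}(X_{1i}+X_{2i}|\Omega)\le\mathrm E(X_{1i}-X_{2i})^2=2\mathrm EX_{1i}^2+2\mathrm EX_{2i}^2-\mathrm E(X_{1i}+X_{2i})^2.$$
Averaging over $i$, and using (1), Fano's inequality and the Gaussian entropy bound, we obtain
$$R_{\rm sum}\le\tfrac12\log(4P+2-B). \tag{9}$$

Given $R>0$, choose $P=v(R)$ from (5) with $K=2$, and let $B=1+4P-2\sinh R$. By (6), feedback achieves sum-rate $R$ at this energy. By (9), every code without feedback has sum-rate at most
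$$\tfrac12\log(1+2\sinh R)\le\tfrac12R+\tfrac12e^{-R}.$$
Letting $R\to\infty$ shows that the constant $1/2$ cannot be increased.

## IV. Conclusions

On the white Gaussian MAC with noiseless feedback, when energy is collected at the decoder, an information code and a known coherent signal suffice for any number of users. Feedback can enlarge the rates at a given energy by a factor approaching two, and no more.

Theorem 1 is an exact reduction rather than a single-letter formula, and it becomes explicit wherever $\mathcal C(\mathbf v)$ is known. It does not cover a harvester with different channel gains or a receiver with several antennas.

## Appendix A: Proof of Lemma 1

We first describe an operation called *centering*. Given a code, let $\boldsymbol\mu_i=\mathrm E[\mathbf X_i|\Omega,Y^{i-1}]$, and let the encoders send $\mathbf X_i-\boldsymbol\mu_i$. The new output is the innovation
$$D_i=Y_i-\mathrm E[Y_i|\Omega,Y^{i-1}].$$
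Every terminal can recover $Y_i=D_i+\mathbf 1^T\boldsymbol\mu_i$ recursively, so this is a valid code with the same $\bar r_k$ and $r_k$. Its moment matrix $\tilde\Gamma$ is the old one minus $\frac1n\sum_i\mathrm E[\boldsymbol\mu_i\boldsymbol\mu_i^T]\succeq0$, and
$$1+\mathbf 1^T\tilde\Gamma\mathbf 1=\frac1n\sum_i\mathrm E[D_i^2]. \tag{10}$$

(a) For an achievable tuple, Fano's inequality gives $r_k\to R_k$. The moment matrices are bounded, so a subsequence converges to some $\Gamma$. By (1), the limit $1+\mathbf 1^T\Gamma\mathbf 1$ of the expected received energy is at least $B$. Compactness and closedness extend the claim to all of $\mathcal C_e(\mathbf P)$.

(b) Independence of the messages gives
$$n\sum_{k\in A}r_k\le I(M_A;Y^n|M_{A^c},\Omega)=\sum_i\big[h(Y_i|Y^{i-1},M_{A^c},\Omega)-h(Z_i)\big].$$
The conditioning determines the inputs outside $A$. Each conditional entropy is thus at most $h(\mathbf w^T\mathbf X_i+Z_i)$. The Gaussian entropy bound and Jensen's inequality give the claim in the limit.

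(c) Make $M_{A^c}$ part of $\Omega$, give the users outside $A$ trivial message sets, and center the code. Those users become silent. For $k\in A$, the quantity $r_k$ does not decrease and remains at most $\bar r_k$. Pass to a subsequence along which the new moment matrices converge.

(d) Let $A=\{k:\Gamma_{kk}>0\}$. By (b), $R_k=0$ outside $A$. We may therefore use the codes from (c), in which those users are silent.

Repeated use of one such code, with fresh $\Omega$ each time, is a memoryless MAC with inputs $M_1,\dots,M_K$ and output $(\Omega,Y^n)$. Draw independent uniform outer codebooks as part of the common randomness, and decode each user separately. This achieves rates arbitrarily close to $(r_1,\dots,r_K)$ with the expected powers of the inner code.

Now leave a fraction $\eta>0$ of the channel uses idle. For all sufficiently late codes in the sequence, the powers are then at most $\Gamma_{kk}$. Thus $(1-\eta)\mathbf R\in\mathcal C(\Gamma_{11},\dots,\Gamma_{KK})$, and we let $\eta\to0$. ∎

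## Appendix B: Proof of Lemma 2

For a code of length $n$, define
$$V=\frac1n\sum_i\mathrm E[D_i^2],\qquad N=\exp\Big(\frac2nI(M;Y^n|\Omega)\Big).$$
We will bring $V$ down to $N$ without changing the rates or the moment matrix, and then center the code.

**Step 1: Bounded inputs.** Let $W=\max_{k,i}|X_{ki}|$, and clip every encoder's output to $[-a,a]$. The original and clipped codes run identically on $\{W\le a\}$. The entries of their moment matrices therefore differ by at most $2\mathrm E[W^2\,1\{W>a\}]$, which tends to zero as $a\to\infty$.

The law of $(M,\Omega,Y^n)$ converges in total variation. Since the message sets are finite, the $r_k$ converge too. We may thus assume that each code witnessing feasibility has bounded inputs. Fix one of them, called the *base code*.

**Step 2: Mixing.** Given a code of length $n$, choose an integer $d$ with $|d|<n$ and an angle $\theta$. Write $c=\cos\theta$ and $s=\sin\theta$. Take two copies of the code with independent messages and common randomness, and mark the second by primes.

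Run the copies in rounds indexed by increasing integers $i$. Round $i$ executes step $i$ of the first copy and step $l=i+d$ of the second, whenever these indices lie in $[1:n]$. If only one step is present, it uses the channel once, unchanged. If both are present, the encoders send
$$c\mathbf X_i+s\mathbf X'_l\qquad\text{and then}\qquad-s\mathbf X_i+c\mathbf X'_l.$$
Each encoder can compute its own component. After the two channel uses, all terminals apply the inverse rotation to the outputs and obtain $Y_i$ and $Y'_l$.

The rotated noise samples are again independent standard Gaussians, so the copies evolve exactly as two independent runs. The resulting code has length $2n$ and the same $\bar r_k$, $r_k$ and $N$. It also has the same moment matrix, because rotation preserves $\mathbf X_i\mathbf X_i^T+\mathbf X'_l\mathbf X_l'^T$.

To compute its value of $V$, let $U_i=(\Omega,Y^{i-1})$. An unpaired step keeps its innovation, by independence of the copies. In a paired round, the two innovations are $cD_i+sD'_l$ and $-sD_i+cD'_l-\zeta_{il}$, where
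$$\zeta_{il}=\mathrm E\big[-sD_i+cD'_l\,\big|\,U_i,U'_l,\ cD_i+sD'_l\big].$$
Orthogonality of conditional expectation gives
$$V_{\rm mixed}=V-\frac1{2n}\sum_{l-i=d}\mathrm E[\zeta_{il}^2]. \tag{11}$$

Let $\mathcal F$ be the family of codes obtained from the base code by finitely many mixings. Let $V^*=\inf_{\mathcal F}V$, so that $V^*\ge1$. We claim that
$$V^*\le N. \tag{12}$$

**Step 3: A uniform fourth moment.** A code in $\mathcal F$ runs several independent copies of the base code. By induction on the number of mixings, each of its outputs has the form
$$\sum_m w_mY^{(m)}_{i_m},\qquad\sum_mw_m^2=1,$$
where the weights are deterministic and the index $m$ runs over distinct copies. Moreover, the histories $U^{(m)}_{i_m}$ are known before that channel use.

The innovation of this output is therefore $\xi-\mathrm E[\xi|\text{past}]$, where $\xi=\sum_mw_mD^{(m)}_{i_m}$ is a sum of independent centered variables. Let $L_0<\infty$ be the largest fourth moment of an innovation of the base code. Expanding the fourth power gives $\mathrm E\xi^4\le3L_0$. Hence every innovation of every code in $\mathcal F$ has fourth moment at most $L=48L_0$.

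**Step 4: Near-minimizers have nearly Gaussian innovations.** Take a code in $\mathcal F$, of some length $n$, with $V\le V^*+\delta$. All of its mixings belong to $\mathcal F$. Summing (11) over the $2n-1$ shifts gives, for every $\theta$,
$$\frac1{n^2}\sum_{i,l}\mathrm E[\zeta_{il}^2]\le4\delta. \tag{13}$$

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $D=D_Q$ and $U=(Q,U_Q)$, and let $(D',U')$ be an independent copy. By (13), the variable
$$\zeta=\mathrm E[-sD+cD'\,|\,U,U',\ cD+sD']$$
satisfies $\mathrm E|\zeta|\le2\sqrt\delta$. With $\mathrm j=\sqrt{-1}$, define
$$\varphi_U(u)=\mathrm E[e^{\mathrm juD}|U],\qquad\psi(u)=\mathrm E[e^{\mathrm juD}],$$
and denote derivatives by dots. The tower property and independence give
$$\mathrm j\,\mathrm E\big[\zeta e^{\mathrm jt(cD+sD')}\,\big|\,U\big]=-s\,\dot\varphi_U(ct)\psi(st)+c\,\varphi_U(ct)\dot\psi(st).$$
For $0<\theta\le\pi/4$, set $u=ct$ and $\kappa=\tan\theta$. Dividing by $s$ yields
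$$\mathrm E\Big|\dot\varphi_U(u)\psi(\kappa u)-\varphi_U(u)\frac{\dot\psi(\kappa u)}{\kappa}\Big|\le\frac{2\sqrt\delta}{\sin\theta}.$$

We have $\mathrm ED=0$, $\mathrm ED^2=V$ and $V^{3/2}\le\mathrm E|D|^3\le L^{3/4}$. By Taylor's theorem,
$$|\psi(\kappa u)-1|\le\tfrac12V\kappa^2u^2,\qquad\Big|\frac{\dot\psi(\kappa u)}{\kappa}+Vu\Big|\le\tfrac12L^{3/4}\kappa u^2.$$
Since $|\varphi_U|\le1$ and $\mathrm E|\dot\varphi_U(u)|\le\sqrt V$, it follows that
$$\mathrm E\big|\dot\varphi_U(u)+Vu\,\varphi_U(u)\big|\le\frac{2\sqrt\delta}{\sin\theta}+L^{3/4}u^2\tan\theta. \tag{14}$$

Choose $\theta=\delta^{1/4}$ and let $\delta\to0$ along a sequence of such codes. The right side of (14) tends to zero uniformly for bounded $u$. Integrating the derivative of $e^{Vu^2/2}\varphi_U(u)$ gives
$$\big|\varphi_U(u)-e^{-Vu^2/2}\big|\le\int_0^{|u|}\big|\dot\varphi_U(t)+Vt\,\varphi_U(t)\big|\,dt.$$
As $V\to V^*$, we conclude that
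$$\mathrm E\big|\varphi_U(u)-e^{-V^*u^2/2}\big|\to0\quad\text{for every }u. \tag{15}$$

**Step 5: Entropy.** Given $U$, the variable $D$ is the sum of a signal and independent standard Gaussian noise. Thus $|\varphi_U(u)|\le e^{-u^2/2}$, and the conditional density $p_U$ of $D$ is at most $(2\pi)^{-1/2}$.

Let $\gamma$ be the $\mathcal N(0,V^*)$ density. Fourier inversion, (15) and dominated convergence give $\mathrm E|p_U(y)-\gamma(y)|\to0$ for every $y$. The function $-p\log p$ is continuous, bounded and nonnegative on $[0,1]$. By Fatou's lemma,
$$\liminf h(D|U)=\liminf\int\mathrm E[-p_U(y)\log p_U(y)]\,dy\ge\tfrac12\log(2\pi eV^*).$$
On the other hand, every code in $\mathcal F$ satisfies
$$h(D|U)=\tfrac1nh(Y^n|\Omega)=\tfrac12\log(2\pi eN).$$
This proves (12).

**Step 6: Conclusion.** For the $m$th code witnessing feasibility of $(\mathbf R,\Gamma)$, use (12) to choose a mixed code with $V\le N+1/m$, and center it. Since
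$$\sum_kr_k\le\tfrac12\log N\le\sum_k\bar r_k,$$
we have $N\to e^{2R_{\rm sum}}$. Along a subsequence, the centered moment matrices converge to some $\Gamma'\preceq\Gamma$, and $(\mathbf R,\Gamma')$ is feasible. By (10), $1+\mathbf 1^T\Gamma'\mathbf 1\le e^{2R_{\rm sum}}$. Lemma 1(b) with $A=[1:K]$ gives the reverse inequality. ∎

## Appendix C: Proof of Lemma 3

We split the users into two groups, in the spirit of [8]. Inequality (17) below is a Gaussian form of dependence balance [15].

Put $\sigma=x^2-1$, so that $\tau=\sigma/x$. Then
$$\mathbf 1^T\Phi_\tau(\Gamma)\mathbf 1=\frac{\sigma\tau}{\sigma+\tau}=x-1.$$
The trace of $\Phi_\tau(\Gamma)$ is the average of $\mathbf w^T\Phi_\tau(\Gamma)\mathbf w$ over $\mathbf w\in\{-1,1\}^K$. It suffices to bound each such term below by $x-1$.

Fix $\mathbf w$, and let $A=\{k:w_k=1\}$ and $\mathbf X\sim\mathcal N(0,\Gamma)$. Let $S_1$ and $S_2$ be the sums of the entries of $\mathbf X$ over $A$ and $A^c$. Their sum $S$ has variance $\sigma$. Write
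$$S_1=pS+W,\qquad S_2=(1-p)S-W,$$
where $p\in\mathbb R$ and $W$ is independent of $S$, with variance $t$. Since $\mathbf w^T\mathbf X=(2p-1)S+2W$, identity (8) gives
$$\mathbf w^T\Phi_\tau(\Gamma)\mathbf w=4t+(2p-1)^2(x-1). \tag{16}$$
If $p\notin(0,1)$, this is at least $x-1$.

Otherwise, set $\alpha=\sigma(1-p)^2$ and $\beta=\sigma p^2$. The covariance matrix of $(S_1,S_2)$ has determinant $\sigma t$. Lemma 1(b) therefore gives
$$e^{2R(A)}\le1+\operatorname{Var}(S_1|S_2)=\frac{tx^2+\alpha}{t+\alpha},\qquad e^{2R(A^c)}\le\frac{tx^2+\beta}{t+\beta}.$$
The product of the left sides is $x^2$, so
$$0\le(tx^2+\alpha)(tx^2+\beta)-x^2(t+\alpha)(t+\beta)=(x^2-1)(t^2x^2-\alpha\beta). \tag{17}$$
Hence $t\ge\sigma p(1-p)/x\ge p(1-p)(x-1)$. Substituting in (16) and using $4p(1-p)+(2p-1)^2=1$ completes the proof. ∎
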